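# Sharp Stepsize Limits for Distributed Hierarchical Generalized Nash Equilibrium Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the constant stepsize $\gamma$ can be in the distributed hierarchical regularization scheme of Tatarenko, Latafat, and Bemporad for computing variational generalized Nash equilibria. For affine shared constraints, the known condition is $\gamma L<2$, where $L$ is the standard Lipschitz bound for the penalty gradient. We prove convergence over every doubly stochastic mixing network for $\gamma L<1+\sqrt2$. This constant is sharp: above it, agents on a directed ring can remain forever at a joint action that is not an equilibrium. The limit rises to $3$ if the mixing matrix is positive semidefinite or the local action sets are public, whereas symmetry of the mixing matrix is not enough. Both bounds extend to nonlinear constraints with a curvature correction. For capacity constraints on boxes, linear or not, every stepsize works. In all cases, the last iterate retains the rate $O(1/t)$ in squared distance.

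**Keywords.** Variational generalized Nash equilibrium, hierarchical variational inequality, distributed algorithms, large stepsizes

## I. Introduction

In a generalized Nash equilibrium problem, selfish agents choose actions that must jointly satisfy shared constraints, such as the capacity limits of a network [2]. The usual solution concept is the variational generalized Nash equilibrium (v-GNE), at which all agents face the same prices for these constraints. When the agents communicate only with their neighbors, a v-GNE is commonly computed by primal–dual methods [3], [4]. For nonlinear constraints, the recent analysis of such a method in [5] gives semi-global convergence under a sufficiently small fixed stepsize.

Tatarenko, Latafat, and Bemporad [1] proposed a purely primal alternative (see also [6] for a centralized primal method). Each agent averages its neighbors' estimates of the joint action and takes a gradient step with constant stepsize $\gamma$ on a penalty for the shared constraints. It then adds a vanishing step on its own cost and projects. Convergence requires a single tuning condition, $\gamma<2/L_P$, where $L_P$ is a Lipschitz constant of the penalty gradient. Since $\gamma$ also sets the weight of the penalty, there is an incentive to take it large. Indeed, all experiments in [1] are run at or just below this bound, in two cases with $L_P$ only estimated numerically. This raises the question of where the true limit lies and whether the network affects it.

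The number $2$ comes from requiring the penalty step to be nonexpansive. The same requirement underlies hybrid steepest descent [7] and the constant relaxation ranges of simultaneous projection methods [8], [9]. Extrapolated projection methods take longer, state-dependent steps that still decrease the distance to each feasible point [10]. Methods for general hierarchical variational inequalities need shorter steps; for example, [11] requires $\gamma L_P<1/2$. Arbitrary stepsizes are known to work for logistic regression on separable data [12], but there the iterates escape to a region where the loss is flat. Here, the costs keep driving the iterates back into the constraints.

In this paper, we give up nonexpansiveness and use the fact that a penalty for inequalities is one-sided. An inequality that is corrected too strongly is satisfied afterwards, so an instability needs a mechanism that violates it again. We show that the other constraints, the projections onto the private action sets, and the network together provide such a mechanism, and we quantify its strength. Our Lyapunov functions use interpolation inequalities between consecutive iterates, as in [13], [14]. The nonnegativity of a rectifier's output has been exploited in a related way in the stability analysis of recurrent neural networks [15].

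Our contributions, all for the unmodified scheme of [1], are the following. The constant $L$ is defined in (3).

- For affine constraints, we prove convergence over every doubly stochastic mixing network when $\gamma L<1+\sqrt2$. We show that this constant is sharp.
- We raise the limit to $3$ for positive semidefinite mixing matrices, and for arbitrary ones if the local action sets are public. This constant is sharp on each such network with at least three agents. For symmetric mixing matrices with a negative eigenvalue, convergence can fail as soon as $\gamma L>25/9$.
- We extend both bounds to nonlinear constraints. If the curvature of the constraints is unrestricted, the sharp condition is $\gamma L<2$.
- For capacity constraints on boxes, we prove convergence for every $\gamma>0$. Among affine constraints, and up to reflections of coordinates, no others have this property.

Section II recalls the problem and the scheme. Section III derives two Lyapunov inequalities. Sections IV and V treat general constraints and capacity constraints, respectively. Section VI presents the counterexamples, and the Appendix contains the proofs of two auxiliary lemmas.

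### A. Notation

Let $[N]=\{1,\dots,N\}$. Norms are Euclidean or spectral, and $\|x\|_B^2=\langle x,Bx\rangle$ for $B\succeq0$. The operation $[s]_+=\max\{s,0\}$, maxima, and inequalities act componentwise on vectors. We write $\mathbf e_k$ for the unit vectors, $\mathbf 1$ for the vector of ones, $\Pi_X$ for the projection onto $X$, and $\nabla g$ for the Jacobian of $g$. Superscripts index players. The letter $C$ denotes positive constants that do not depend on $t$ and may change between occurrences.

## II. Problem Formulation

Player $i\in[N]$ chooses $a^i\in A^i$ and has a cost $J^i(a)$ that is continuously differentiable and convex in $a^i$. Let $A=\prod_iA^i\subset\mathbb R^D$, and let $M=[M^1,\dots,M^N]$ with $M^i=\nabla_{a^i}J^i$ be the pseudo-gradient. Given $g:\mathbb R^D\to\mathbb R^m$, the feasible set is $S=\{a\in A: g(a)\le0\}$. A v-GNE is a point $a^\star\in S$ such that
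$$\langle M(a^\star),a-a^\star\rangle\ge0\qquad\forall a\in S. \tag{1}$$
The set $A^i$ is private. The other players know only a set $Q^i\supseteq A^i$, and we let $Q=\prod_iQ^i$.

**Assumption 1.** The sets $A^i$ and $Q^i$ are compact and convex. Each $g_j$ is convex and continuously differentiable on $\mathbb R^D$, and $S\ne\emptyset$. The mapping $M$ is $\mu$-strongly monotone on $A$ and Lipschitz continuous on $Q$.

**Assumption 2.** There is $\kappa>0$ such that $\operatorname{dist}(a,S)\le\kappa\|[g(a)]_+\|$ for all $a\in A$.

Under Assumption 1, the v-GNE exists and is unique. Assumption 2 follows from Slater's condition, that is, $g(a)<0$ for some $a\in A$ [1, Lemma 8].

We use the admissible penalty profiles of [1] that have a Lipschitz derivative. Thus $\psi:[0,\infty)\to[0,\infty)$ is convex, $\psi(0)=\psi'(0)=0$, $\psi'$ is $L_\psi$-Lipschitz, and $\psi(s)\ge c_\psi s\min\{s,S_0\}$ for some $c_\psi,S_0>0$. The quadratic profile $s^2/2$ and the Huber profile qualify, with $L_\psi=1$. Set
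$$\Psi(a)=\sum_{j=1}^m\psi([g_j(a)]_+),\qquad p(a)=\psi'([g(a)]_+),\qquad P(a)=\nabla\Psi(a)=\nabla g(a)^\top p(a).$$
Since $S$ is the set of minimizers of $\Psi$ on $A$, problem (1) is a hierarchical variational inequality with lower-level operator $P$.

**Assumption 3.** The mixing matrix $W=[w_{ij}]$ is nonnegative and doubly stochastic, and $\sigma=\|W-\frac1N\mathbf 1\mathbf 1^\top\|<1$.

This covers the undirected networks of [1] and also allows directed ones. Agent $i$ stores an estimate $x_i$ of the joint action, whose block $x_i^i$ is its own action. Hence $x_i$ lies in $\Omega^i=\{u\in Q:u^i\in A^i\}$. Let $x=[x_1,\dots,x_N]$, $\Omega=\prod_i\Omega^i$, and $\mathbf W=W\otimes I_D$. The scheme [1, Algorithm 2] is
$$z_t=\mathbf Wx_t,\qquad x_{t+1}=\Pi_\Omega\big[z_t-\gamma P(z_t)-\varepsilon_tM_R(x_t)\big],\qquad x_0\in\Omega. \tag{2}$$
Here $P$ acts on each agent's estimate separately. The $i$-th component of $M_R(x)$ equals $M^i(x_i)$ in block $i$ and zero in the other blocks. We take $\varepsilon_t=E/(t+1)^e$ with $E>0$ and $e\in(0,1]$, absorbing the parameter $\eta$ of [1] into $E$.

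Our conditions involve two constants:
$$L=L_\psi\max_{a\in Q}\|\nabla g(a)\|^2,\qquad \beta=\sup_{v\in Q}\operatorname{Lip}\big(\nabla g(\cdot)^\top p(v)\big)\in[0,\infty], \tag{3}$$
where $\operatorname{Lip}$ is the Lipschitz constant on $\mathbb R^D$.

**Remark 1.** For affine constraints, $\beta=0$. If $\nabla g$ is $L_g$-Lipschitz and $\psi$ is the Huber profile with cap $\omega$, then $\beta\le\sqrt m\,\omega L_g$, which is small for a small cap. The mapping $P$ is $(L+\beta)$-Lipschitz on $Q$ (compare [1, Lemma 7]), and with this constant [1, Theorem 3] requires $\gamma(L+\beta)<2$. The best Lipschitz constant of $P$ can be smaller than $L$, in which case the condition of [1] may admit stepsizes that ours do not. It equals $L$ in the examples below that show sharpness of $1+\sqrt2$ and $3$.

**Definition 1.** Let $x^\star=\mathbf 1\otimes a^\star$. A stepsize $\gamma$ is *admissible* if, for all $E$, $e$, and $x_0\in\Omega$, the iterates of (2) converge to $x^\star$ and
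$$\|x_t-x^\star\|^2=\begin{cases}O(1/t^e)&\text{if } e\in(0,1),\\ O(1/t)&\text{if } e=1 \text{ and } E>N/(2\mu).\end{cases}$$

**Remark 2.** Beyond the classical bound, convergence cannot be proved by contraction towards the regularized solutions. Take $N=D=1$, $A=[-1,1]$, $g(a)=a$, $M(a)=a-1$, and the quadratic profile. For fixed $\varepsilon$, the update has the fixed point $\varepsilon/(\gamma+\varepsilon)$, with slope $1-\gamma-\varepsilon$. For $\gamma\ge2$, every regularized solution is therefore repelling.

## III. Lyapunov Inequalities

Assumptions 1–3 are in force from now on. Define $H(a)=\langle p(a),g(a)\rangle\ge0$.

**Lemma 1.** There is $c>0$ such that, for all $u\in Q$,
$$\langle P(u),u-a^\star\rangle\ge H(u),\qquad \|p(u)\|^2\le L_\psi H(u),\qquad\|P(u)\|^2\le LH(u),$$
$$c\|[g(u)]_+\|^2\le\Psi(u)\le H(u)\le L_\psi\|[g(u)]_+\|^2.$$

*Proof.* Convexity gives $\nabla g(u)(u-a^\star)\ge g(u)-g(a^\star)\ge g(u)$. Multiplying by $p(u)\ge0$ proves the first inequality. The others follow from $0\le\psi'(s)\le L_\psi s$, from $c_\psi s\min\{s,S_0\}\le\psi(s)\le s\psi'(s)$, and from boundedness of $g$ on $Q$. ∎

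The one-sidedness of the penalty enters through the next lemma.

**Lemma 2.** Suppose that $\gamma\beta<1$ and $\rho:=\gamma L/(1-\gamma\beta)\ge1$. Then, for all $u,v\in Q$,
$$\Psi(u)-\Psi(v)-\langle P(v),u-v\rangle\ge\frac\gamma2\|P(u)-P(v)\|^2-\frac{\rho-1}2\big(H(u)+H(v)\big). \tag{4}$$

*Proof.* Write $\mathcal D_f(u,v)=f(u)-f(v)-\langle\nabla f(v),u-v\rangle$. If $f$ is convex with an $\ell$-Lipschitz gradient on the whole space, then $\mathcal D_f(u,v)\ge\|\nabla f(u)-\nabla f(v)\|^2/(2\ell)$ [16, Theorem 2.1.5].

Let $\Theta(y)=\sum_j\psi([y_j]_+)$ and $\phi=\langle p(v),g(\cdot)\rangle$. Both functions are convex. With $\Delta p=p(u)-p(v)$ and $b=\nabla\phi(u)-\nabla\phi(v)$, we obtain
$$\mathcal D_\Psi(u,v)=\mathcal D_\Theta(g(u),g(v))+\mathcal D_\phi(u,v)\ge\frac{\|\Delta p\|^2}{2L_\psi}+\frac{\|b\|^2}{2\beta}.$$
If $\beta=0$, then $b=0$ and the terms containing $b$ are omitted. Next, $P(u)-P(v)=\nabla g(u)^\top\Delta p+b$. The inequality $\|y+b\|^2\le\|y\|^2/(1-\gamma\beta)+\|b\|^2/(\gamma\beta)$ gives
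$$\frac\gamma2\|P(u)-P(v)\|^2\le\frac{\rho\|\Delta p\|^2}{2L_\psi}+\frac{\|b\|^2}{2\beta}\le\mathcal D_\Psi(u,v)+\frac{\rho-1}{2L_\psi}\|\Delta p\|^2.$$
Finally, $p(u)$ and $p(v)$ are nonnegative, so $\|\Delta p\|^2\le\|p(u)\|^2+\|p(v)\|^2\le L_\psi(H(u)+H(v))$. ∎

Along a trajectory of (2), set
$$d_t=x_t-x^\star,\qquad q_t=\gamma P(z_t),\qquad h_t=\varepsilon_tM_R(x_t),\qquad n_{t+1}=z_t-q_t-h_t-x_{t+1}.$$
The vector $n_t$ is normal to $\Omega$ at $x_t$:
$$\langle n_t,x_t-y\rangle\ge0\qquad\forall y\in\Omega,\ t\ge1. \tag{5}$$
Let $B=I-\mathbf W^\top\mathbf W$, and let $x^\perp$ be the component of $x$ orthogonal to the consensus subspace. Assumption 3 gives $\|\mathbf W\|\le1$ and $\|d_t\|_B^2\ge(1-\sigma^2)\|x_t^\perp\|^2$. Define
$$H_t=\gamma\sum_iH(z_{i,t}),\qquad R_t=\|d_t\|_B^2+H_t,\qquad \xi_t=\varepsilon_t\big(\varepsilon_t+\sqrt{R_t}+\sqrt{R_{t-1}}\big),\qquad\nu=\frac{2\mu}N.$$
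We will use $\varepsilon_{t-1}\le2\varepsilon_t$ and the bounds
$$\|h_t\|\le C\varepsilon_t,\qquad\|q_t\|^2\le\gamma LH_t,\qquad\|z_t-x_t\|\le C\sqrt{R_t},\qquad\|n_{t+1}\|\le C(\sqrt{R_t}+\varepsilon_t). \tag{6}$$
The first three follow from compactness, Lemma 1, and $\|z_t-x_t\|\le2\|x_t^\perp\|$. The last holds because $\|n_{t+1}\|$ is the distance from $z_t-q_t-h_t$ to $\Omega$, and $x_t\in\Omega$.

The following two lemmas are proved in the Appendix.

**Lemma 3.** For all $t\ge1$, $\;2\langle h_t,d_t\rangle\ge\nu\varepsilon_t\|d_t\|^2-C\xi_t$.

**Lemma 4.** Suppose that along each trajectory there are $c>0$ and numbers $Y_t$ such that, for $t\ge1$,
$$-\tfrac12\|d_t\|^2\le Y_t\le C(R_t+R_{t-1}+\varepsilon_t^2), \tag{7}$$
$$\|d_{t+1}\|^2+Y_{t+1}\le(1-\nu\varepsilon_t)\|d_t\|^2+Y_t-cR_t+C\xi_t. \tag{8}$$
Then $\gamma$ is admissible.

We obtain (8) by combining the usual distance estimate with a second inequality. The latter compares each agent's estimate with the previous estimates of its neighbors.

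**Proposition 1.** For every $\gamma>0$ and $t\ge1$,
$$\|d_{t+1}\|^2\le(1-\nu\varepsilon_t)\|d_t\|^2-\|d_t\|_B^2-2H_t+\|q_t\|^2-\|n_{t+1}\|^2+C\xi_t. \tag{9}$$
Under the hypotheses of Lemma 2, let $\Psi_t=\gamma\sum_i\Psi(z_{i,t})$ and $U_t=\Psi_t+\frac{\rho-1}2H_t-\frac12\|q_t\|^2$. Then $0\le U_t\le CH_t$ and
$$U_t\le U_{t-1}+(\rho-1)H_t-\|q_t\|^2-\langle q_t,\mathbf Wn_t\rangle+C\xi_t. \tag{10}$$

*Proof.* We have $d_{t+1}+n_{t+1}=\mathbf Wd_t-q_t-h_t$, and $\langle n_{t+1},d_{t+1}\rangle\ge0$ by (5). Hence
$$\begin{aligned}\|d_{t+1}\|^2+\|n_{t+1}\|^2\le{}&\|d_t\|^2-\|d_t\|_B^2-2\langle q_t,z_t-x^\star\rangle+\|q_t\|^2\\&-2\langle h_t,d_t\rangle-2\langle h_t,z_t-x_t-q_t\rangle+\|h_t\|^2.\end{aligned}$$
Lemmas 1 and 3 and the bounds (6) give (9).

Taking $v=a^\star$ in (4) shows that $U_t\ge0$, and $\Psi\le H$ shows that $U_t\le CH_t$. Now apply (4) with $u=z_{j,t-1}$ and $v=z_{i,t}$, multiply by $\gamma w_{ij}$, and sum over $i$ and $j$. Since $W$ is doubly stochastic,
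$$\begin{aligned}\Psi_{t-1}-\Psi_t-\langle q_t,\mathbf Wz_{t-1}-z_t\rangle\ge{}&\tfrac12\|q_{t-1}\|^2+\tfrac12\|q_t\|^2-\langle q_t,\mathbf Wq_{t-1}\rangle\\&-\tfrac{\rho-1}2(H_{t-1}+H_t).\end{aligned}$$
Here $\mathbf Wz_{t-1}-z_t=\mathbf W(q_{t-1}+h_{t-1}+n_t)$, so the terms $\langle q_t,\mathbf Wq_{t-1}\rangle$ cancel. Rearranging and using $|\langle q_t,\mathbf Wh_{t-1}\rangle|\le C\xi_t$ gives (10). ∎

The term $-\langle q_t,\mathbf Wn_t\rangle$ measures the violation that one agent's projection creates at its neighbors. It is the source of the different limits in the next section.

## IV. Convergence Beyond the Classical Stepsize

### A. Arbitrary networks

**Theorem 1.** Let Assumptions 1–3 hold. A stepsize $\gamma>0$ is admissible if
$$\gamma L<2\qquad\text{or}\qquad\gamma\Big(\frac L{1+\sqrt2}+\beta\Big)<1.$$
In particular, for affine constraints it is admissible if $\gamma L<1+\sqrt2$.

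*Proof.* If $\gamma L<2$, then (9) and (6) give (8) with $Y_t=0$ and $c=\min\{1,2-\gamma L\}$.

Otherwise, $\gamma\beta<1$ and $2\le\gamma L\le\rho<1+\sqrt2$. Set $\theta=2/\rho$. Add $\theta$ times (10) to (9) and use
$$-\theta\langle q_t,\mathbf Wn_t\rangle\le\|n_t\|^2+\tfrac{\theta^2}4\|q_t\|^2.$$
With $Y_t=\theta U_{t-1}+\|n_t\|^2$, we obtain
$$\begin{aligned}\|d_{t+1}\|^2+Y_{t+1}\le{}&(1-\nu\varepsilon_t)\|d_t\|^2+Y_t-\|d_t\|_B^2\\&-\big(2-\theta(\rho-1)\big)H_t+\big(1-\tfrac\theta2\big)^2\|q_t\|^2+C\xi_t.\end{aligned}$$
Since $\|q_t\|^2\le\rho H_t$, the two terms containing $H_t$ and $q_t$ sum to at most
$$-\frac{2-(\rho-1)^2}{\rho}\,H_t.$$
The fraction is positive because $\rho<1+\sqrt2$. Thus (8) holds. Moreover, (7) follows from (6) and Proposition 1, so Lemma 4 applies. ∎

### B. Positive semidefinite mixing or public action sets

The preceding proof ignores the direction of $n_t$. Under either of two structural conditions, the normal cone inequality (5) removes the resulting loss.

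**Theorem 2.** Let Assumptions 1–3 hold. Suppose that (a) $Q=A$, or (b) $W$ is symmetric and positive semidefinite. Then $\gamma>0$ is admissible if
$$\gamma\Big(\frac L3+\beta\Big)<1.$$

*Proof.* By Theorem 1, we may assume that $2\le\gamma L\le\rho<3$. We claim that there are numbers $Z_t$ obeying the bounds (7) such that
$$-\langle q_t,\mathbf Wn_t\rangle\le\|n_{t+1}\|^2+\|d_t\|_B^2+Z_t-Z_{t+1}+C\xi_t. \tag{11}$$
Given the claim, choose $\theta\in(\rho-2,1)$, add $\theta$ times (10) to (9), and use (11) and $(1-\theta)\|q_t\|^2\le(1-\theta)\rho H_t$. This yields (8) with
$$Y_t=\theta(U_{t-1}+Z_t),\qquad c=\min\{1-\theta,\ 2+\theta-\rho\}>0,$$
and Lemma 4 applies.

To prove the claim, substitute $q_t=\mathbf Wd_t-d_{t+1}-n_{t+1}-h_t$ and use (6):
$$-\langle q_t,\mathbf Wn_t\rangle\le\langle\mathbf Wn_t,n_{t+1}\rangle+\langle n_t,\mathbf W^\top d_{t+1}-\mathbf W^\top\mathbf Wd_t\rangle+C\xi_t. \tag{12}$$

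**Case (a).** Here $\Omega=A\times\dots\times A$, so $\mathbf W^\top x_{t+1}\in\Omega$. By (5), $\langle n_t,d_t-\mathbf W^\top d_{t+1}\rangle\ge0$. After adding this quantity, the two inner products on the right of (12) become
$$\begin{aligned}\langle\mathbf Wn_t,n_{t+1}\rangle+\langle n_t,Bd_t\rangle&\le\tfrac12\|\mathbf Wn_t\|^2+\tfrac12\|n_{t+1}\|^2+\tfrac12\|n_t\|_B^2+\tfrac12\|d_t\|_B^2\\&=\tfrac12\|n_t\|^2+\tfrac12\|n_{t+1}\|^2+\tfrac12\|d_t\|_B^2.\end{aligned}$$
Thus (11) holds with $Z_t=\frac12\|n_t\|^2$.

**Case (b).** Add instead $\langle n_t,d_t-d_{t+1}\rangle\ge0$ to the right of (12), and expand in an orthonormal eigenbasis of $\mathbf W$. Fix an eigenvector with eigenvalue $w\in[0,1]$. Let $n,n',d,d'$ be the corresponding coordinates of $n_t,n_{t+1},d_t,d_{t+1}$. Its contribution is
$$\chi=wnn'+(1-w)\,n\,\big((1+w)d-d'\big).$$
Define
$$Z(n,d)=\tfrac12n^2+(1-w)\big(\tfrac12n^2+wnd-\tfrac12d^2\big).$$
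Expanding both sides verifies the identity
$$\begin{aligned}&n'^2+(1-w)d^2+Z(n,d)-Z(n',d')-\chi\\&\qquad=\frac{1-w}2\Big[(n-d)^2+(d'+n-wn')^2+wn'^2\Big]+\frac w2(n-wn')^2.\end{aligned}$$
The right-hand side is nonnegative, and $1-w\le1-w^2$. Summing over the eigenbasis gives (11), with $Z_t$ the sum of the values $Z(n,d)$.

The lower bound in (7) follows from
$$Z(n,d)\ge\frac{1-w}2\big[(n+wd)^2-(1+w^2)d^2\big]\ge-\frac12d^2.$$
The upper bound follows from $Z_t\le\|n_t\|^2+\|n_t\|\,\|x_t-z_t\|$ and (6). ∎

**Remark 3.** The proofs do not use that $M$ is a pseudo-gradient. Taking $N=1$ therefore covers the centralized scheme [1, Algorithm 1] on a compact set, with the stepsize range of Theorem 2.

## V. Capacity Constraints

We call $g$ a system of *capacity constraints* if $\nabla g\ge0$ entrywise on $Q$, so that increasing an action never frees a shared resource. For such constraints, a penalty step cannot create a violation. A projection still can, because an agent may have to raise its action to a private lower bound. The next theorem shows that this does not destabilize the scheme. No Lipschitz continuity of $\nabla g$ is needed.

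**Theorem 3.** Let Assumptions 1 and 3 and Slater's condition hold. Suppose that all $A^i$ and $Q^i$ are boxes and that $g$ is a system of capacity constraints. Then every $\gamma>0$ is admissible. Moreover, $\|x_t^\perp\|$ and $\|[g(x_{i,t})]_+\|$, $i\in[N]$, are $O(\varepsilon_t)$.

*Proof.* Let $\ell$ be the lower corner of $A$. By monotonicity and Slater's condition, $g(\ell)\le-\bar s\mathbf 1$ for some $\bar s>0$. For $u\in Q-\mathbb R^D_+$, let $\hat u=\max\{u,\ell\}\in Q$ and define
$$f_0(u)=\mathbf 1^\top\hat u,\qquad f_1(u)=\sum_j[g_j(\hat u)]_+.$$
Both functions are convex, nondecreasing, and Lipschitz continuous. For $u\in Q$, let $s(u)=\max_j[g_j(u)]_+$. Set
$$F_t^l=\sum_if_l(x_{i,t})\quad(l=0,1),\qquad s_t=\sum_is(z_{i,t}),\qquad r_t=\operatorname{dist}(x_t,\mathbf 1\otimes A).$$

**Effect of averaging and projection.** The lower corner of $\Omega^i$ is at most $\ell$. Hence $f_l(\Pi_{\Omega^i}u)\le f_l(u)$. Convexity and double stochasticity give $\sum_if_l(z_{i,t})\le F_t^l$. Since the projection is nonexpansive and $\|h_t\|\le C\varepsilon_t$,
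$$F^l_{t+1}\le F^l_t-\sum_i\Big[f_l(z_{i,t})-f_l\big(z_{i,t}-\gamma P(z_{i,t})\big)\Big]+C\varepsilon_t. \tag{13}$$
Each bracket is nonnegative because $P\ge0$.

**Effect of the penalty step.** Let $u\in Q$ and $s=s(u)=g_j(u)>0$. Convexity gives $\langle\nabla g_j(u),u-\ell\rangle\ge\bar s$. Since $\nabla g_j$ is nonnegative and bounded on the bounded set $Q$, some coordinate $k$ satisfies
$$\partial_kg_j(u)\ge c_0,\qquad u_k-\ell_k\ge c_0,$$
with $c_0>0$ independent of $u$. Also, $\psi'(s)\ge c_\psi\min\{s,S_0\}$ and $s$ is bounded. Hence there is $c_1>0$, independent of $u$, with $\min\{\gamma P_k(u),\,u_k-\ell_k\}\ge c_1s$. It follows that
$$\max\{u-\gamma P(u),\ell\}\le\hat u-c_1s\,\mathbf e_k.$$
Thus the penalty step decreases $f_0$ by at least $c_1s$.

If $s$ and $\|\hat u-u\|$ are below a fixed threshold, uniform continuity gives $\partial_kg_j\ge c_0/2$ on the segment from $\hat u$ to $\hat u-c_1s\,\mathbf e_k$. Since $g_j(\hat u)\ge s$, the step then also decreases $f_1$ by at least $c_2s$, where $c_2=\min\{1,c_0c_1/2\}$.

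**Disagreement.** Let $a_t=[x_{1,t}^1,\dots,x_{N,t}^N]\in A$. We have $\|x_t^\perp\|\le r_t\le\|x_t-\mathbf 1\otimes a_t\|\le C\|x_t^\perp\|$. If $y$ is the point of $\mathbf 1\otimes A$ nearest to $x_t$, then $y\in\Omega$ and $\|z_t-y\|^2\le r_t^2-(1-\sigma^2)\|x_t^\perp\|^2$. Together with $\|q_t\|\le Cs_t$, this gives
$$r_{t+1}\le(1-c_3)r_t+C(s_t+\varepsilon_t) \tag{14}$$
for some $c_3\in(0,1)$. Furthermore, $\|\hat u-u\|\le\operatorname{dist}(u,A)\le r_t$ for $u\in\{x_{i,t},z_{i,t}\}$, and $\|x_t-z_t\|\le2r_t$. Therefore
$$s_t\le F^1_t\le C(s_t+r_t). \tag{15}$$

**Combined estimate.** For sufficiently small $\delta,c>0$, inequalities (13) and (14) imply
$$F^l_{t+1}+\delta r_{t+1}\le F^l_t+\delta r_t-c(s_t+r_t)+C\varepsilon_t. \tag{16}$$
This holds for $l=0$ at all times, and for $l=1$ whenever $s_t$ and $r_t$ are small enough.

First take $l=0$. Since $F_t^0+\delta r_t$ is bounded, summing (16) and using (15) gives $\sum_{\tau=t}^{t+T-1}F^1_\tau\le C(1+T\varepsilon_t)$, with $C$ independent of $T$. By (13), $F^1_{t+T}\le F^1_\tau+CT\varepsilon_t$ for each $\tau$ in this sum. Hence $\limsup_tF^1_t\le C/T$ for every $T$. Thus $F_t^1\to0$, and then $s_t\to0$ and $r_t\to0$ by (15) and (14).

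Consequently, (16) holds with $l=1$ for all large $t$. By (15), there is $c'\in(0,1)$ such that
$$F^1_{t+1}+\delta r_{t+1}\le(1-c')(F^1_t+\delta r_t)+C\varepsilon_t.$$
Since $\varepsilon_{t+1}/\varepsilon_t\to1$, we obtain $F_t^1+r_t=O(\varepsilon_t)$, which proves the last assertion. In particular, $\|q_t\|^2\le C\varepsilon_t^2\le C\xi_t$. Thus (9) gives (8) with $Y_t=0$ and $c=1$, and Lemma 4 applies. ∎

For $e<1$, the agents therefore attain the rate $O(1/t^e)$ without knowing any constant of the game, the constraints, or the network.

## VI. Sharpness Results

All examples below use the quadratic profile, box action sets, and strongly monotone affine pseudo-gradients. All satisfy Slater's condition.

### A. Directed rings: the constant $1+\sqrt2$

**Theorem 4.** For every $\gamma>1+\sqrt2$, there is an instance with affine constraints and $L=1$ that satisfies Assumptions 1–3 and has the following property. For all $E$ and $e$, the scheme (2) has a constant trajectory whose joint action is not a generalized Nash equilibrium.

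*Proof.* Index the players by $\mathbb Z_N$. Let $A^i=[0,1]$, $Q^i=[-1,1]$, and $z_i=(1-\delta)x_{i-1}+\delta x_i$ with $\delta>0$ small. The matrix $W$ is circulant with eigenvalues $\delta+(1-\delta)\zeta$, $\zeta^N=1$, so $\sigma<1$. Set
$$c=1-\frac1\gamma-\frac\delta{1-\delta}\in(0,1),\qquad u_0=0,\qquad u_k=-1+\frac{ck}N\quad(1\le k\le N-1),$$
and $v_k=(1-\delta)u_{k-1}+\delta u_k$ for $k\in\mathbb Z_N$. Both sequences have mean $\bar u=-(1-\frac1N)(1-\frac c2)$. With $\bar a=\frac1N\sum_ja^j$, define
$$g_j(a)=a^j-c\bar a-b,\qquad b=v_1-c\bar u-\frac{1-\delta}\gamma,\qquad J^i(a)=\frac12\|a\|^2-\frac N4(\bar a-\bar u)^2.$$
Then $L=\|I-\frac cN\mathbf 1\mathbf 1^\top\|^2=1$. The pseudo-gradient $M^i(a)=a^i-\frac12(\bar a-\bar u)$ is $\frac12$-strongly monotone. As $\delta\to0$ and $N\to\infty$,
$$b\to\frac12\Big(1-\frac1{\gamma^2}\Big)-\frac1\gamma=\frac{(\gamma-1)^2-2}{2\gamma^2}>0.$$
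Fix $\delta$ and $N\ge4$ such that $b>0$. Then $a=0$ is a Slater point. It is not an equilibrium, because $M^i(0)=\bar u/2<0$ and each player can increase its action.

Consider the state $x_i^j=u_{i-j}$, whose joint action is $0$. We have $M^i(x_i)=0$, $z_i^j=v_{i-j}$, and
$$g_j(z_i)=v_{i-j}-v_1+\frac{1-\delta}\gamma.$$
Here $v_1=\delta u_1\ge-\delta$, while $v_k\le-(1-\delta)(1-c)=-\delta-(1-\delta)/\gamma$ for $k\ne1$. Thus only constraint $i-1$ is violated at $z_i$. Writing $k=i-j$, we get
$$\gamma P^j(z_i)=(1-\delta)\Big(1_{\{k=1\}}-\frac cN\Big).$$
For $k\ne0$, this equals $(1-\delta)(u_{k-1}-u_k)=v_k-u_k$, so the update returns $u_k$. For $k=0$, the value before projection is $-(1-\delta)(1-c)<0$, and the projection onto $A^i$ returns $u_0=0$. The state is therefore constant. ∎

In this example $L$ is the best Lipschitz constant of $P$. Indeed, $b<1/2$, so exactly constraints $1$ and $2$ are violated near $\mathbf e_1+\mathbf e_2$, and there $P$ has slope $1$ along $\mathbf e_1-\mathbf e_2$.

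### B. Public action sets: the constant $3$

**Proposition 2.** On every network with $N\ge3$, the constant $3$ in Theorem 2 cannot be increased.

*Proof.* Let $A^i=Q^i=[0,1]$ and $J^i(a)=\frac12(a^i)^2$. Take the three constraints
$$a^1-a^2\le b,\qquad a^2-a^3\le b,\qquad a^3-a^1\le b,\qquad b\in(0,\tfrac12).$$
Then $L=3$. This is the best Lipschitz constant of $P$, attained where two constraints are violated. Given $\gamma>1$, choose $b$ so that $\gamma(1-b)\ge1$.

Start all estimates at $\mathbf e_1$. Since $P(\mathbf e_1)=(1-b)(\mathbf e_1-\mathbf e_2)$, each vector to be projected has first coordinate at most $0$, second coordinate at least $1$, and all others equal to $0$. Every estimate thus moves to $\mathbf e_2$. By symmetry, the estimates cycle through $\mathbf e_1,\mathbf e_2,\mathbf e_3$ forever. ∎

### C. Symmetric mixing with a negative eigenvalue

**Proposition 3.** For every value of $\gamma L$ in $(25/9,3)$ and all $E$ and $e$, there is a two-player instance with affine constraints and symmetric $W$, satisfying Assumptions 1–3, on which the joint action can remain forever at a point that is not an equilibrium.

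*Proof.* Let $a=(a_j)_{j\in\mathbb Z_4}$. Player 1 owns the odd coordinates and player 2 the even ones, with $A^i=[0,1]^2$ and $Q^i=[-1,1]^2$. Let $\gamma=1$, $w_{11}=w_{22}=\delta$, and $w_{12}=w_{21}=1-\delta$. For $b\in(0,\frac12)$, set
$$g_j(a)=(1+2b)a_j-a_{j-1}+\tfrac13a_{j+1}-b,\qquad M(a)=\frac\delta E(a-\mathbf 1).$$
The Jacobian of $g$ is circulant, with eigenvalues $\frac13+2b$, $\frac53+2b$, and $1+2b\pm\frac43\mathrm i$. Thus $L=(\frac53+2b)^2$, and we choose $b$ to give the prescribed value. The point $0$ is strictly feasible and is not an equilibrium.

Say that agent $i$ is *in state $j$* if it does not own coordinate $j$ and $x_i=-\mathbf e_j+r\,\mathbf e_{j+2}$ with $|r|\le\delta$. Suppose that agent $i$ is in some state and the other agent is in state $j-1$. Then $\|z_i+\mathbf e_{j-1}\|_\infty\le\delta$. For $\delta$ small relative to $b$, only constraint $j$ is violated at $z_i$, by $1-b+O(\delta)$.

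Up to errors $O(\delta)$ that are uniform in $t$, coordinates $j-1$, $j$, and $j+1$ before projection are
$$-b,\qquad-(1-b)(1+2b)<-1,\qquad-\frac{1-b}3.$$
For small $\delta$, they are projected exactly to $0$, $-1$, and $0$. Coordinate $j+2$ keeps its value in $z_i$, which lies in $[-\delta,\delta]$. Agent $i$ therefore moves to state $j$. If both agents start in such states, they remain in such states, and their joint action is always $0$. ∎

### D. Curvature and mixed signs

**Proposition 4.** (i) If $\beta$ is unrestricted, the constant $2$ in Theorem 1 cannot be increased on any network.

(ii) Fix a network and a matrix $K$, and let $g(a)=Ka-b$. Every $\gamma>0$ is admissible for all boxes, right-hand sides $b$, and games satisfying Assumption 1 and Slater's condition if and only if no column of $K$ contains entries of both signs.

*Proof.* In both counterexamples, $Q=A$ and $M(a)=a$.

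(i) Let $A=[-1,1]^D$ and $g(a)=\sqrt{a_1^2+\tau^2}-2\tau$. As $\tau\downarrow0$, we have $L\to1$ and $P_1(a)\to\pm1$ at $a_1=\pm1$. For $\gamma>2$ and small $\tau$, the first coordinates of estimates started at $\mathbf e_1$ alternate between $1$ and $-1$.

(ii) Sufficiency follows from Theorem 3 after reflecting the coordinates with nonpositive columns. Conversely, suppose that column $k$ has entries of both signs. Take $b=\tau\mathbf 1$ and $A=\{a:|a_k|\le1,\ |a_l|\le\tau\text{ for }l\ne k\}$. For $\tau=0$, we have $P_k(\mathbf e_k)>0>P_k(-\mathbf e_k)$. By continuity, for small $\tau>0$ there is $c>0$ such that $\pm P_k\ge c$ on the faces $a_k=\pm1$. For $\gamma\ge2/c$, the $k$-th coordinates of estimates started at $\mathbf e_k$ alternate between $1$ and $-1$. ∎

## VII. Conclusion

We identified four stepsize limits for the distributed hierarchical regularization scheme. In units of $1/L$, the limit is $2$ for constraints of unrestricted curvature and $1+\sqrt2$ for affine constraints over arbitrary doubly stochastic mixing networks. It is $3$ for affine constraints with positive semidefinite mixing or public action sets, and it is infinite for capacity constraints on boxes. On an undirected network, the limit $3$ can always be secured by replacing $W$ with $(I+W)/2$.

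Two questions remain open. For affine constraints, private action sets, and the class of all symmetric mixing matrices, we have only located the limit in $[1+\sqrt2,\,25/9]$. We also do not know whether the dependence on the curvature $\beta$ in Theorems 1 and 2 is optimal.

## Appendix

### A. Proof of Lemma 3

The argument follows the proof of [1, Theorem 3]. Drop the index $t$, and let $a=[x_1^1,\dots,x_N^N]\in A$. Both $a$ and each $x_i$ lie within $\|x^\perp\|$ of the average estimate. Hence $\|x_i-a\|\le2\|x^\perp\|$ and $\|z_i-a\|\le2\|x^\perp\|$. Lipschitz continuity of $M$ and compactness give
$$\langle M_R(x),d\rangle=\sum_i\langle M^i(x_i),a^i-a^{\star,i}\rangle\ge\langle M(a),a-a^\star\rangle-C\|x^\perp\|.$$
By strong monotonicity and (1), applied at $\Pi_Sa$,
$$\langle M(a),a-a^\star\rangle\ge\mu\|a-a^\star\|^2-\|M(a^\star)\|\operatorname{dist}(a,S).$$
Assumption 2 and Lemma 1 yield
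$$\operatorname{dist}(a,S)\le\kappa\|[g(z_1)]_+\|+C\|x^\perp\|\le C\sqrt R.$$
Finally, compactness gives $\|d\|^2\le N\|a-a^\star\|^2+C\|x^\perp\|$. Therefore $\langle M_R(x),d\rangle\ge\frac\mu N\|d\|^2-C\sqrt R$. Multiplying by $2\varepsilon_t$ proves the claim. ∎

### B. Proof of Lemma 4

Let $V_t=\|d_t\|^2+Y_t+\frac c2R_{t-1}$. By (7),
$$\tfrac12\|d_t\|^2\le V_t\le\|d_t\|^2+C(R_t+R_{t-1}+\varepsilon_t^2).$$
Applying Young's inequality to $\xi_t$ in (8) gives
$$\begin{aligned}V_{t+1}&\le V_t-\nu\varepsilon_t\|d_t\|^2-\tfrac c4(R_t+R_{t-1})+C\varepsilon_t^2\\&\le(1-\nu\varepsilon_t)V_t-\big(\tfrac c4-C\varepsilon_t\big)(R_t+R_{t-1})+C\varepsilon_t^2.\end{aligned}$$
Thus $V_{t+1}\le(1-\nu\varepsilon_t)V_t+C\varepsilon_t^2$ for all large $t$. By Chung's lemma [17], in the form of [1, Lemma 9], a nonnegative sequence satisfying this recursion tends to zero. It is $O(1/t^e)$ if $e<1$, and $O(1/t)$ if $e=1$ and $\nu E>1$. ∎
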